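\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The price of a missing eigenvector in symmetric rank-one updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that update the leading eigenvalues of a symmetric matrix after a rank-one perturbation start from the old leading eigenvectors. We determine exactly what these eigenvectors are worth. Suppose that the perturbation is positive, that the old and new spectra lie in $[-1,1]$, and that we hold the $m$ leading eigenvalues, hold the first $j$ eigenvectors, and may compute $q$ matrix-vector products. For $1\le m-j\le q+1$, the smallest worst-case total error in the $m$ new eigenvalues, over all adaptive randomized algorithms, equals $\sin^2\frac{(m-j)\pi}{4(q+1)}$. We also find the exact minimax error of each single eigenvalue, for all $m$, $j$ and $q\ge1$, and derive a secular equation that contains no eigenvectors. No spectral gap is assumed, and no bound depends on the dimension. Finally, we treat perturbations of any rank when the eigenvectors are known, and obtain a local method for the out-of-sample extension of the graph Laplacian.
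\end{abstract}

\section{Introduction}

Many spectral methods in data analysis keep a few leading eigenpairs of a large symmetric matrix and revise them as the data change. The two parts of this record differ greatly in size. The $m$ eigenvalues are $m$ numbers, while the eigenvectors are $mn$ numbers and may take more memory than a sparse matrix itself. It is therefore natural to ask how much accuracy is lost in an update of the eigenvalues when some or all of the eigenvectors are missing.

When the full eigendecomposition is available, a rank-one update is computed from the secular equation \cite{BNS}. Mitz, Sharon and Shkolnisky \cite{MSS} posed the problem in which only $m$ leading eigenpairs are known. They replace the unknown eigenvalues by a single number, whose best value is found with one matrix-vector product. Their error bounds involve the spread of the unknown eigenvalues and the reciprocal of the gap $\lambda_m-\lambda_{m+1}$. The approach was extended in \cite{MS1,MS2}. Another line of work projects the new matrix onto a subspace that contains the old eigenvectors \cite{ZS,Kal,Eini}. One may also ignore the old spectrum and run the Lanczos method from a random vector, which finds the largest eigenvalue with error $O(q^{-2}\log^2 n)$ after $q$ products \cite{KW}. To our knowledge, the best accuracy attainable from a partial spectrum has not been determined, even when all $m$ eigenvectors are known, and updating from eigenvalues without their eigenvectors has not been studied.

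We give an exact answer in Theorem~\ref{thm:main}. Put $\omega=\pi/(4q+4)$. With the eigenvectors, the best total error in the $m$ leading eigenvalues is $\sin^2\omega$, however large $m$ is. Without them it is $\sin^2(m\omega)$, for $m\le q+1$. In this range, holding the $m$ eigenvectors has exactly the same effect as multiplying $q+1$ by $m$. For a single eigenvalue, the error grows with the number of missing eigenvectors above it, from order $q^{-2}$ to order $q^{-1}$, and then stops growing.

Several of our tools are classical. We use the exponential representation of the secular function, which links the problem to the Markov moment problem \cite{KN}, and Gauss--Radau bounds for quadratic forms \cite{Golub,GM}. Lemma~\ref{lem:kernel} is a periodic form of an argument from Logan's work on high-pass signals \cite{Logan}. Updates of polynomial traces by Krylov methods appear in \cite{CKM}. The polynomials $T_M\pm1$ were used by Anari, Oveis Gharan, Saberi and Srivastava \cite{AGSS} to bound how well the leading coefficients of a polynomial determine its largest root. Our main step for the upper bound is to show that, given the old eigenvalues, this pair is the exact worst case for every root in the upper half (Lemma~\ref{lem:block}). For the lower bound we start from the simulation idea of Chewi et al.\ \cite{Chewi}, developed further in \cite{DEM,CEMMU}. Those bounds lose a constant factor in the number of products, and so cannot give an exact error. Proposition~\ref{prop:indist} loses nothing, owing to a degree bound for $2\times2$ minors.

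The application in \cite{MSS} is the insertion of a vertex into a graph. There the change in the graph Laplacian is replaced by a rank-one matrix, under assumptions on the kernel and on the degrees. We show that when the eigenvectors are known, an $O(q^{-2})$ bound holds for perturbations of every rank, so this replacement can be avoided on any weighted graph.

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:graph} treats higher rank and the graph Laplacian. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes. Two proofs are deferred to Appendix~\ref{app}.

\section{Rank-one update with missing eigenvectors}\label{sec:main}

\subsection{Notation, statement of the problem, and background}

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $u\in\R^n$, and let $t_1\ge\dots\ge t_n$ be the eigenvalues of $B=A+uu^T$. In the notation of \cite{MSS}, $u=\sqrt\rho\,v$ with $\rho>0$. We fix the scale by calling the pair $(A,u)$ \emph{admissible} if the spectra of $A$ and $B$ lie in $[-1,1]$. With $\lambda_0=1$, interlacing then gives $\lambda_k\le t_k\le\lambda_{k-1}$. We write $N_X(y)$ for the number of eigenvalues of $X$ that exceed $y$, and $T_l$, $U_l$ for the Chebyshev polynomials of the first and second kinds.

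Fix integers $q\ge1$, $m\ge1$ and $0\le j\le m$, and set
\[
M=2q+2,\qquad \omega=\frac{\pi}{2M}=\frac{\pi}{4(q+1)}.
\]
An algorithm receives $u$, the eigenvalues $\lambda_1,\dots,\lambda_m$, and orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$. It multiplies $A$ by at most $q$ vectors, which it may choose adaptively and at random, and returns $\widetilde t_1,\dots,\widetilde t_m$. Arithmetic is exact, and all other computation is free. Define
\[
\mathcal E_k=\inf\,\sup\,\mathbb E\,|t_k-\widetilde t_k|,\qquad
\mathcal E_{\rm tot}=\inf\,\sup\,\mathbb E\sum_{k=1}^m|t_k-\widetilde t_k|,
\]
where the infimum is over algorithms and the supremum is over admissible pairs of all sizes $n\ge m$.

\begin{theorem}\label{thm:main}
For $1\le k\le m$,
\begin{equation}\label{eq:single}
\mathcal E_k=\sin\omega\,\sin\big((2\kappa-1)\omega\big),\qquad \kappa=\min\{\max\{k-j,1\},\,q+1\}.
\end{equation}
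If $m-j\le q+1$, then
\begin{equation}\label{eq:total}
\mathcal E_{\rm tot}=\sin^2\big(\max\{m-j,1\}\,\omega\big).
\end{equation}
One deterministic algorithm attains all these values simultaneously. The values do not change if the algorithm is given all $n$ eigenvalues of $A$.
\end{theorem}

It helps to express these quantities through the points $x_i=\cos(2i\omega)$, $0\le i\le M$:
\begin{equation}\label{eq:nodes}
\sin\omega\,\sin\big((2\kappa-1)\omega\big)=\tfrac12(x_{\kappa-1}-x_\kappa),\qquad \sin^2(i\omega)=\tfrac12(x_0-x_i).
\end{equation}

For any pair $(A,u)$, admissible or not, let $\xi$ be the indicator function of the disjoint union $\bigcup_i(\lambda_i,t_i)$. This is the spectral shift function. The secular function is
\begin{equation}\label{eq:secular}
w(t)=1+u^T(A-tI)^{-1}u=\prod_{i=1}^n\frac{t_i-t}{\lambda_i-t}.
\end{equation}
Away from the eigenvalues, $\xi(t)=1$ if and only if $w(t)<0$. For large $t$, \eqref{eq:secular} reads
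\[
1-\sum_{l\ge0}\frac{u^TA^lu}{t^{l+1}}=\exp\Big(-\sum_{l\ge0}\frac1{t^{l+1}}\int x^l\xi(x)\,dx\Big).
\]
Hence the moments $u^TA^lu$, $0\le l\le2q$, determine the integrals $\int x^l\xi$, $0\le l\le 2q$. These moments are inner products of $u,Au,\dots,A^qu$, and cost $q$ products. We call two pairs, possibly of different sizes, \emph{matched} if they share these moments.

Let $\mathcal H$ be the set of step functions with values in $\{-1,0,1\}$ that vanish outside $[-1,1]$ and are orthogonal to all polynomials of degree at most $2q=M-2$. We ignore values at isolated points. A \emph{block} of $h\in\mathcal H$ is a maximal open interval on which $h$ is a nonzero constant. We use two facts repeatedly. First, for matched admissible pairs we have $\xi'-\xi\in\mathcal H$. Second, a nonzero step function orthogonal to these polynomials changes sign at least $M-1$ times, since otherwise one of them would follow its sign.

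\subsection{A secular equation without eigenvectors}

Consider Rogosinski's kernel
\begin{equation}\label{eq:kernel}
K(\phi)=1+2\sum_{l=1}^{M-1}\cos(l\omega)\cos(l\phi)=\frac{\sin\omega\,\cos M\phi}{\cos\phi-\cos\omega}.
\end{equation}
The second equality follows on multiplying by $\cos\phi-\cos\omega$ and telescoping, because $\cos M\omega=0$ and $\cos(M-1)\omega=\sin\omega$.

\begin{lemma}\label{lem:kernel}
Let $f$ be $2\pi$-periodic with $|f|\le1$. If $f=1$ on an interval of length greater than $2\omega$ that contains $(\theta-\omega,\theta+\omega)$, then
\[
(K*f)(\theta)=\int_{-\pi}^{\pi}K(\phi)f(\theta-\phi)\,d\phi>0.
\]
Consequently, every block of every $h\in\mathcal H$ has length at most $2\omega$ in the variable $\arccos x$.
\end{lemma}
\begin{proof}
The function $\sign\cos M\phi$ has no frequencies below $M$, so it is orthogonal to $K$. Thus
\[
(K*f)(\theta)=\int_{-\pi}^\pi K(\phi)\big(f(\theta-\phi)-\sign\cos M\phi\big)\,d\phi .
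\]
The integrand vanishes for $|\phi|<\omega$. Elsewhere, by \eqref{eq:kernel}, it equals $K(\phi)f(\theta-\phi)+|K(\phi)|\ge0$. It is positive on a subinterval of $\omega<|\phi|<3\omega$, where $K>0$ and $f=1$.

For the last claim, let $f$ be the odd periodic extension of $\pm h(\cos\phi)$, $0<\phi<\pi$. For $1\le l<M$ we have $\int_0^\pi h(\cos\phi)\sin l\phi\,d\phi=\int hU_{l-1}=0$. So $K*f=0$, and $f$ cannot equal $1$ on an interval longer than $2\omega$.
\end{proof}

Put $\tau_l=\tr\big(T_l(B)-T_l(A)\big)=\int T_l'\,\xi$. For $l\le2q+1$ this number is the same for all matched pairs. It can therefore be computed from the Lanczos tridiagonal matrix of $(A,u)$ of order at most $q+1$, with any value in place of the $(q+1)$-st diagonal entry. Let $\epsilon_l$ be $1$ for odd $l$ and $0$ for even $l$. Our substitute for the secular equation is
\begin{equation}\label{eq:trig}
S(\theta)=\sum_{l=1}^{2q+1}\frac{\cos l\omega}{l}\,(\tau_l-\epsilon_l)\sin l\theta=0 .
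\end{equation}
To locate $t_k$ from it, we need only the two old eigenvalues that surround $t_k$.

\begin{proposition}\label{prop:trig}
Let $(A,u)$ be admissible and put $\phi_i=\arccos\lambda_i$. If $\phi_k-\phi_{k-1}\le2\omega$, let $\widetilde\theta_k=(\phi_{k-1}+\phi_k)/2$. Otherwise, let $\widetilde\theta_k$ be any root of \eqref{eq:trig} in $J=[\phi_{k-1}+\omega,\phi_k-\omega]$. If there is no root, take the left endpoint of $J$ when $S>0$ on $J$, and the right endpoint when $S<0$. Then
\[
|\widetilde\theta_k-\arccos t_k|\le\omega .
\]
\end{proposition}
\begin{proof}
The first case follows from interlacing. In the second, let $f$ be the odd periodic extension of $2\xi(\cos\phi)-1$. Then $\int_0^\pi f(\phi)\sin l\phi\,d\phi=2(\tau_l-\epsilon_l)/l$, so $K*f=8S$. With $\theta_k=\arccos t_k$, we have $f=-1$ on $(\phi_{k-1},\theta_k)$ and $f=1$ on $(\theta_k,\phi_k)$. For $\theta\in J$, Lemma~\ref{lem:kernel} gives $S(\theta)>0$ if $\theta>\theta_k+\omega$, and $S(\theta)<0$ if $\theta<\theta_k-\omega$. This proves the claim for a root. If $S>0$ on $J$, then $\theta_k-\omega\le\phi_{k-1}+\omega\le\theta_k+\omega$. The case $S<0$ is symmetric.
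\end{proof}

\subsection{Eigenvalues covered by the known eigenvectors}\label{sec:radau}

For the upper bounds we may assume $j<m$, since the values in Theorem~\ref{thm:main} are the same for $j=m$ and $j=m-1$. In an orthonormal basis that begins with the known eigenvectors, write
\begin{equation}\label{eq:split}
A=\Lambda\oplus C,\qquad u=(z,r),\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_j).
\end{equation}
The spectrum of $C$ lies in $[-1,b]$, where $b=\lambda_{j+1}$ is known. With $q$ products we obtain $r^TC^lr$ for $l\le2q$.

We recall the Gauss--Radau bounds \cite[Chapter~6]{GM}. From these moments one constructs pairs $(C^-,r^-)$ and $(C^+,r^+)$ of size at most $q+1$, by prescribing a quadrature node at $-1$ and at $b$, respectively. They are matched with $(C,r)$, the spectra of $C^\pm$ lie in $[-1,b]$, and the function $G(t)=r^T(tI-C)^{-1}r$ and its analogues satisfy
\begin{equation}\label{eq:radau}
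G^-(t)\le G(t)\le G^+(t),\qquad t>b.
\end{equation}
If the Krylov space of $r$ has dimension at most $q$, the moments determine $G$ and we take $G^\pm=G$. The pairs $(\Lambda\oplus C^\pm,(z,r^\pm))$ have the secular functions
\begin{equation}\label{eq:wpm}
w^\pm(t)=1+\sum_{i=1}^j\frac{z_i^2}{\lambda_i-t}-G^\pm(t).
\end{equation}
For $k\le j+1$, let $t_k^\pm$ be the larger of $b$ and the $k$-th updated eigenvalue of the corresponding pair.

\begin{proposition}\label{prop:radau}
For $k\le j+1$ we have $t_k^-\le t_k\le t_k^+$, and
\[
\sum_{k=1}^{j+1}(t_k^+-t_k^-)\le(1+b)\tan^2\omega .
\]
The intervals $[t_k^-,\min\{t_k^+,1\}]$ have total length at most $2\sin^2\omega$.
\end{proposition}
\begin{proof}
By \eqref{eq:radau}, $w^+\le w\le w^-$ on $(b,\infty)$ away from the poles, so $\xi^-\le\xi\le\xi^+$ there. On this half-line, $\xi^\pm$ is the indicator of $\bigcup_{k\le j+1}(\lambda_k,t_k^\pm)$, and $t_k^\pm\le\lambda_{k-1}$ for $k\ge2$. This gives the enclosures. It also shows that on $(b,\infty)$ the function $h=\xi^+-\xi^-$ is the indicator of a set $X$ of measure $\sum_k(t_k^+-t_k^-)$. Moreover, $|h|\le1$, $h$ vanishes to the left of $-1$, and $h$ is orthogonal to polynomials of degree at most $M-2$.

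If $b=-1$, then $G^\pm=G$ and $X$ is empty. Otherwise, let $c=b+(1+b)\tan^2\omega$, and let $\ell$ be the increasing affine map of $[-1,c]$ onto $[-1,1]$. Then $\ell(b)=\cos2\omega$ is the largest zero of $U_{M-1}$. So $p(x)=U_{M-1}(\ell(x))/(x-b)$ is a polynomial of degree $M-2$ that is positive and increasing on $(b,\infty)$. The function $\sign U_{M-1}$ is orthogonal on $[-1,1]$ to polynomials of this degree, because $\sign\sin M\phi$ has no frequencies below $M$. Hence $\int_{-1}^b|p|=\int_b^cp$, and
\[
\int_Xp=-\int_{-1}^bhp\le\int_b^cp .
\]
As $p$ is positive and increasing, $|X|\le c-b$.

The truncated intervals lie in $[b,1]$ and do not overlap, so their total length is also at most $1-b$. Averaging the two bounds with weights $\cos^2\omega$ and $\sin^2\omega$ gives $2\sin^2\omega$.
\end{proof}

\subsection{Eigenvalues beyond the known eigenvectors}\label{sec:beyond}

Lemma~\ref{lem:kernel} allows a block in the middle of $[-1,1]$ to have length of order $1/q$. The next lemma shows that a block with few others to its right is much shorter, wherever it lies.

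\begin{lemma}\label{lem:block}
Let $I$ be a block of $h\in\mathcal H$ with at most $k-1$ blocks to its right, and put $\kappa=\min\{k,q+1\}$. Then $|I|\le x_{\kappa-1}-x_\kappa$.
\end{lemma}
\begin{proof}
We prove the case $k\le q+1$ here and the case $k>q+1$ in Appendix~\ref{app:central}.

Let $L$ be the number of blocks to the left of $I$. Consider all pairs of a function in $\mathcal H$ and one of its blocks, with at most $k-1$ blocks on the right and at most $L$ on the left. One such pair has a block of maximal length. Indeed, each pair is described by $L+k$ ordered, signed, nonoverlapping and possibly degenerate intervals, with the chosen block as the $k$-th from the right. The systems of intervals that satisfy the moment conditions form a compact set. In any such system, a nondegenerate $k$-th interval lies in a block of the required kind. We may therefore assume that $(h,I)$ is maximal.

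Let $y_1>\dots>y_P$ be the jump points of $h$, with jumps $c_i\ne0$, and write $I=(t,t')$. We have $y_1=1$ and $y_P=-1$, since otherwise an affine stretch would lengthen $I$. Also $\sum_i c_i=0$, and orthogonality means that
\begin{equation}\label{eq:jumps}
\sum_{i=1}^Pc_iy_i^{\,l}=0,\qquad 1\le l\le M-1 .
\end{equation}
A small motion of the interior points $y_i$ that preserves \eqref{eq:jumps} keeps us in the class under consideration. The Jacobian of \eqref{eq:jumps} with respect to any $M-1$ of the points is a scaled Vandermonde matrix, and is invertible.

We claim that $h$ vanishes on no subinterval of $[-1,1]$. Suppose that it does. Since $h$ has at least $M$ blocks, $P\ge M+2$.

If $P\ge M+3$, there are $M-1$ jump points other than $\pm1,t,t'$. Move an endpoint of $I$ that lies in $(-1,1)$ slightly outward. By the implicit function theorem, these $M-1$ points can be adjusted to restore \eqref{eq:jumps}. This contradicts maximality.

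If $P=M+2$, there are exactly $M$ blocks, their signs alternate, and there is exactly one gap between them. Put $\Omega(x)=\prod_i(x-y_i)$. By \eqref{eq:jumps}, $\sum_ic_i/(x-y_i)=O(x^{-M-1})$ at infinity. This sum therefore equals $g(x)/\Omega(x)$ with $\deg g\le1$, and $c_i=g(y_i)/\Omega'(y_i)$. At the two ends of the gap the jumps are equal, while $\Omega'$ has opposite signs. Hence $g(x)=\alpha(\gamma-x)$ with $\alpha\ne0$ and $\gamma$ inside the gap. Define
\[
\psi(x)=\frac{1-x^2}{\gamma-x}.
\]
For $1\le l\le M-1$,
\[
\sum_ic_i\,\psi(y_i)\,y_i^{\,l-1}=\alpha\sum_i\frac{(1-y_i^2)\,y_i^{\,l-1}}{\Omega'(y_i)}=0,
\]
because the last sum is a divided difference of order $M+1$ of a polynomial of degree at most $M$. In the $M$ interior points, the solutions of \eqref{eq:jumps} locally form a smooth curve. Since $\psi(\pm1)=0$, we have shown that this curve can be traversed with initial velocities $\dot y_i=\psi(y_i)$. But
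\[
\psi'(x)=\frac{(x-\gamma)^2+1-\gamma^2}{(\gamma-x)^2}>0
\]
and $\gamma\notin[t,t']$. So $\psi(t')>\psi(t)$ and the motion lengthens $I$, again a contradiction. This proves the claim.

Thus $I$ and at most $k-1$ further blocks fill $(t,1)$. By Lemma~\ref{lem:kernel}, $\arccos I$ is a subinterval of $[0,2k\omega]$ of length at most $2\omega$. As $2k\omega\le\pi/2$,
\[
|I|\le\int_{2(k-1)\omega}^{2k\omega}\sin\theta\,d\theta=x_{k-1}-x_k .\qedhere
\]
\end{proof}

For $j+2\le k\le m$, let $\mathcal T_k$ be the set of values of $t_k$ over all admissible pairs that share with $(A,u)$ the eigenvalues $\lambda_1,\dots,\lambda_m$, the vector $z$, and the moments $r^TC^lr$, $l\le2q$.

\begin{proposition}\label{prop:diam}
The diameter of $\mathcal T_k$ is at most $x_{\kappa-1}-x_\kappa$, where $\kappa=\min\{k-j,q+1\}$.
\end{proposition}
\begin{proof}
Take two such pairs with $t_k<t_k'$, and let $t_k<y<y'<t_k'$. By interlacing, $y'<\lambda_j$. For $s<\lambda_j$, the leading block $\Lambda-sI+zz^T$ of $B-sI$ is positive definite. Taking its Schur complement gives
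\[
N_B(s)=j+N_{C+\beta(s)rr^T}(s),\qquad \beta(s)=\frac1{1+z^T(\Lambda-sI)^{-1}z}\in(0,1],
\]
and likewise for $B'$. The function $\beta$ is nonincreasing. With $\beta=\beta(y)$, the $(k-j)$-th eigenvalue of $C+\beta rr^T$ is therefore at most $y$, while that of $C'+\beta r'r'^T$ exceeds $y'$.

The pairs $(C,\sqrt\beta\,r)$ and $(C',\sqrt\beta\,r')$ are matched. They are admissible, since $C+rr^T$ and $C'+r'r'^T$ are principal submatrices of $B$ and $B'$. So the difference $h$ of their spectral shift functions is in $\mathcal H$. The matrices $C$ and $C'$ share their $k-j$ leading eigenvalues. Hence, in each of the first $k-j$ interlacing intervals, $h$ is a nonzero constant between the two updated eigenvalues and is zero elsewhere. In particular, $(y,y')$ lies in a block with at most $k-j-1$ blocks to its right. Apply Lemma~\ref{lem:block}, and let $y\to t_k$ and $y'\to t_k'$.
\end{proof}

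\subsection{Summary of the algorithm}

The preceding two subsections combine into Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Minimax rank-one update}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The vector $u$, the eigenvalues $\lambda_1,\dots,\lambda_m$, and the first $j<m$ eigenvectors
\ENSURE Approximations $\widetilde t_1,\dots,\widetilde t_m$
\STATE Split $u$ as in \eqref{eq:split} and compute $r^TC^lr$, $0\le l\le 2q$, using $q$ products with $A$
\STATE For $k\le j+1$, compute $t_k^\pm$ and return the midpoint of $[t_k^-,\min\{t_k^+,1\}]$
\STATE For $k\ge j+2$, return $(\inf\mathcal T_k+\sup\mathcal T_k)/2$
\end{algorithmic}
\end{algorithm}

By Propositions~\ref{prop:radau} and~\ref{prop:diam} and by \eqref{eq:nodes}, its errors are at most the right-hand sides of \eqref{eq:single} and \eqref{eq:total}. This is the upper bound in Theorem~\ref{thm:main}.

The last step is a moment problem whose data consist of $O(m+q)$ numbers, and we do not analyze its arithmetic cost. An explicit substitute is the number $\cos\omega\cos\widetilde\theta_k$ from Proposition~\ref{prop:trig}, which needs no further products. Write $t_k=\cos(\widetilde\theta_k+\delta)$ with $|\delta|\le\omega$. By the Cauchy--Schwarz inequality, the squared error of this substitute is at most $(\cos\delta-\cos\omega)^2+\sin^2\delta\le\sin^2\omega$. For $k-j>q$, its error is thus within a factor $1/\cos\omega$ of the minimax value.

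\subsection{The lower bound}

We first state that $q$ products cannot separate two suitably randomized matched pairs. Let $\mu_0,\dots,\mu_{2q}$ be distinct points of $(-1,0)$. For an integer $d\ge1$, put
\[
D=\diag(x_1,\dots,x_M)\oplus\mu_0I_d\oplus\dots\oplus\mu_{2q}I_d,\qquad \sigma=d^{-1/4}.
\]
Given $\nu\in(0,\infty)^M$, let $\widehat\nu_i=\max\{\nu_i+\sigma\zeta_i,0\}$ with independent standard normal $\zeta_i$. Let $g_0=(\sqrt{\widehat\nu_1},\dots,\sqrt{\widehat\nu_M},0,\dots,0)^T$. Denote by $\mathbb P_\nu$ the law of $(A,u)=(WDW^T,Wg_0)$, where $W$ is an independent Haar orthogonal matrix. The \emph{transcript} of an algorithm consists of $u$, its random choices, its queries, and their answers.

\begin{proposition}\label{prop:indist}
Let $\nu,\nu'\in(0,\infty)^M$ satisfy $\sum_i(\nu_i-\nu_i')x_i^l=0$ for $0\le l\le2q$. As $d\to\infty$, the total variation distance between the transcripts under $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ tends to zero, uniformly over all algorithms that use at most $q$ products.
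\end{proposition}
Appendix~\ref{app:indist} contains the proof.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Pi(t)=2^{M-1}\prod_{i=1}^M(t-x_i)$. The zeros of $T_M-1$ and $T_M+1$ are the $x_i$ with even and odd $i$, respectively, and all except $\pm1$ are double. Therefore, with $i$ ranging over $1,\dots,M$,
\[
\frac{T_M(t)-1}{\Pi(t)}=\prod_{i\text{ odd}}\frac{t-x_{i-1}}{t-x_i}=1+\sum_i\frac{\nu_i}{x_i-t},\qquad
\frac{T_M(t)+1}{\Pi(t)}=\prod_{i\text{ even}}\frac{t-x_{i-1}}{t-x_i}=1+\sum_i\frac{\nu'_i}{x_i-t}.
\]
Since zeros and poles interlace, $\nu_i>0$ for odd $i$ and $\nu_i'>0$ for even $i$. The other weights are zero. The two functions differ by $O(t^{-M})$, so $\nu$ and $\nu'$ have the same moments up to order $M-2=2q$. By \eqref{eq:secular}, updating $\diag(x_1,\dots,x_M)$ with the vector $(\sqrt{\nu_i})$ or $(\sqrt{\nu_i'})$ produces the zeros of $T_M-1$ or $T_M+1$. The $i$-th updated eigenvalue is $x_{i-1}$ in one case and $x_i$ in the other.

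To make all weights positive, replace $\nu$ and $\nu'$ by $(1-2\eta)\nu+\eta\nu'$ and $(1-2\eta)\nu'+\eta\nu$, with small $\eta>0$. The moments still agree. Admissibility is the condition $\sum_i\nu_i/(1-x_i)\le1$, and it now holds strictly for both. So under $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ the pair is admissible with probability tending to one. As $d\to\infty$ and then $\eta\to0$, its $q+1$ leading updated eigenvalues converge in probability to those just described. The negative eigenvalues $\mu_s$ do not interfere, as $x_{q+1}=0$.

Now prepend to $A$ a diagonal block on which $u$ vanishes. We use $I_{k-\kappa}$ if $k>j$, and $I_{k-1}\oplus x_1I_{j-k+1}$ if $k\le j$. In both cases the first $j$ coordinate vectors are leading eigenvectors, and the new $t_k$ is the former $t_\kappa$. These eigenvectors and the entire spectrum of $A$ are deterministic and common to the two laws. Proposition~\ref{prop:indist} therefore applies even to an algorithm that is told all of them.

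Couple the two runs so that their outputs agree with probability tending to one. By the triangle inequality, the two expected errors in $t_k$, restricted to admissible inputs, add up in the limit to at least $x_{\kappa-1}-x_\kappa$. With \eqref{eq:nodes}, this proves \eqref{eq:single}. For $1\le m-j\le q+1$, prepend $I_j$. The two total errors then add up to at least $x_0-x_{m-j}$, which proves \eqref{eq:total}. For $j=m$, use $\mathcal E_{\rm tot}\ge\mathcal E_1$.
\end{proof}

\begin{remark}
In this construction, the two limiting values of $\arccos t_k$ differ by exactly $2\omega$. So if the error is measured in $\arccos t_k$, the rule of Proposition~\ref{prop:trig} is minimax for every $k$.
\end{remark}

\section{Updates of any rank and out-of-sample extension}\label{sec:graph}

Inserting a vertex changes the graph Laplacian by an indefinite matrix whose rank may be large. We first give a bound that depends on neither the rank nor the signs of a perturbation, and then apply it to graphs.

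\subsection{A bound independent of the rank}

\begin{theorem}\label{thm:rank}
Let $A\succeq-I$ and $E$ be symmetric, and let $t_k$ be the eigenvalues of $B=A+E$. Let the columns of $Q$ be $m<n$ leading orthonormal eigenvectors of $A$. Let $\widetilde t_1\ge\widetilde t_2\ge\cdots$ be the Ritz values of $B$ on a subspace $\mathcal U$ that contains $\range[Q,E,AE,\dots,A^{q-1}E]$. Then, for $k\le m$,
\[
\widetilde t_k\le t_k\le\max\{\widetilde t_k,\lambda_{m+1}\}+(1+t_k)\sin^2\frac{\pi}{4q+2}.
\]
If $E\succeq0$, the maximum equals $\widetilde t_k$.
\end{theorem}
\begin{proof}
Ritz values increase with the subspace. This gives the first inequality and the last claim, and lets us take $\mathcal U$ equal to the stated range. Assume $E\ne0$, and write $E=VHV^T$ with $V$ of full column rank and $H$ symmetric and invertible. Split $A=\Lambda\oplus C$ and $V=\binom ZR$ along the range of $Q$. Then $\mathcal U=\R^m\oplus\mathcal K$, where $\mathcal K=\range[R,CR,\dots,C^{q-1}R]$. The compression $\widetilde C$ of $C$ to $\mathcal K$ has its spectrum in $[-1,\lambda_{m+1}]$ and satisfies $R^T\widetilde C^lR=R^TC^lR$ for $l\le2q-1$.

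Fix $t>\max\{\widetilde t_k,\lambda_{m+1}\}$, and define $t'>t$ by $1+t=(1+t')\cos^2\frac\pi{4q+2}$. Let $\ell$ be the increasing affine map of $[-1,t']$ onto $[-1,1]$, and put $Y=\frac12(1+T_{2q+1}\circ\ell)$. Then $Y(t)=0$, $Y(t')=1$, and $0\le Y\le1$ on $[-1,t']$. So
\[
p(x)=\frac{Y(x)}{t-x}+\frac{1-Y(x)}{t'-x}
\]
is a polynomial, and its degree is at most $2q-1$ because the leading terms cancel. On $[-1,t)$ it lies between $(t'-x)^{-1}$ and $(t-x)^{-1}$. Hence
\begin{equation}\label{eq:sandwich}
R^T(t'I-C)^{-1}R\preceq R^Tp(C)R=R^Tp(\widetilde C)R\preceq R^T(tI-\widetilde C)^{-1}R .
\end{equation}
For $y>\lambda_{m+1}$, consider the matrix $\left(\begin{smallmatrix}A-yI&V\\V^T&-H^{-1}\end{smallmatrix}\right)$. Eliminate either the block $-H^{-1}$ or the negative definite block $C-yI$. Comparing the two Schur complements, $N_B(y)+N_{-H}(0)$ is the number of positive eigenvalues of
\[
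\begin{pmatrix}\Lambda-yI&Z\\Z^T&R^T(yI-C)^{-1}R-H^{-1}\end{pmatrix}.
\]
The same holds for the compression $\widetilde B$ of $B$ to $\mathcal U$, with $\widetilde C$ in place of $C$. By \eqref{eq:sandwich} and $t'>t$, we get $N_B(t')\le N_{\widetilde B}(t)\le k-1$, that is, $t_k\le t'$. Letting $t$ decrease to the maximum completes the proof.
\end{proof}

\begin{remark}
For $E=\rho vv^T$ with $\rho>0$ and $\mathcal U=\range[Q,v]$, the secular equation of $\widetilde B$ is the truncated equation of \cite{MSS} with their parameter $\mu_\ast$. The case $q=1$, after a shift, therefore gives a gap-free guarantee for their method: if $A\succeq0$, then $\frac34t_k\le\widetilde t_k\le t_k$ for all $k\le m$.
\end{remark}

\subsection{Inserting a vertex}

Consider a graph with nonnegative weights $w_{ab}$ and positive degrees $d_a=\sum_bw_{ab}$. As in \cite{MSS}, its graph Laplacian has the entries $w_{ab}/\sqrt{d_ad_b}$, so its spectrum lies in $[-1,1]$. Insert a vertex of positive degree and keep the old weights. Let $L_1$ be the new graph Laplacian. Let $L_0$ be the old one, bordered by a row and column with $1$ on the diagonal and zeros elsewhere. Denote their eigenvalues by $t_k$ and $\lambda_k$, respectively.

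\begin{corollary}\label{cor:graph}
Let $R\ge2$ be an integer. Let $\widetilde t_k$ be the Ritz values of $L_1$ on the span of $m$ leading eigenvectors of $L_0$ and the coordinate vectors of all vertices within $R$ edges of the new vertex. Then, for $k\le m$,
\[
\widetilde t_k\le t_k\le\max\{\widetilde t_k,\lambda_{m+1}\}+2\sin^2\frac{\pi}{4R-2}.
\]
\end{corollary}
\begin{proof}
Only the degrees of the new vertex and its neighbors change. So the range of $E=L_1-L_0$ is supported within two edges of the new vertex. Each product with $L_0$ extends a support by at most one edge. Apply Theorem~\ref{thm:rank} with $q=R-1$ and $t_k\le1$.
\end{proof}

The corollary assumes nothing about the kernel, the sizes of the degrees, or the spectral gaps. The Ritz vectors are orthonormal and have Rayleigh quotients $\widetilde t_k$. The error estimate is informative when $\widetilde t_k\ge\lambda_{m+1}$, and the cost of the method depends on the size of the neighborhood.

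\section{Examples}\label{sec:examples}

The worst case for one product can be checked by hand. Let $s=1/\sqrt2$ and
\[
A=\diag(s,0,-s,-1),\qquad u=(\sin\tfrac\pi8,\,0,\,\cos\tfrac\pi8,\,0)^T,\qquad u'=(0,s,0,s)^T .
\]
Both pairs have the moments $1,-\frac12,\frac12$. The updated spectra are $(1,0,0,-1)$ and $(s,s,-s,-s)$. Half the differences of the first two entries are $0.146$ and $0.354$, which are the two values of \eqref{eq:single} for $q=1$.

Table~\ref{tbl} evaluates \eqref{eq:single} for larger budgets. With $49$ products, the first nine eigenvectors reduce the minimax error of the tenth eigenvalue by a factor of about $19$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$ & $k-j\le1$ & $k-j=2$ & $k-j=5$ & $k-j=10$ & $k-j\ge50$\\ \hline
1 & 1.46e-01 & 3.54e-01 & 3.54e-01 & 3.54e-01 & 3.54e-01\\ \hline
9 & 6.16e-03 & 1.83e-02 & 5.10e-02 & 7.82e-02 & 7.82e-02\\ \hline
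49 & 2.47e-04 & 7.40e-04 & 2.21e-03 & 4.62e-03 & 1.57e-02\\ \hline
\end{tabular}
\caption{The minimax error $\mathcal E_k$ with $q$ products and $j$ known eigenvectors.}\label{tbl}
\end{table}

\section{Conclusions}\label{sec:concl}

We determined the best worst-case accuracy of a positive rank-one update from a partial spectrum. The old eigenvalues alone give an error of order $1/q$ in each new eigenvalue, with no gap and in any dimension. The old eigenvectors reduce the error of all $m$ eigenvalues together to $\sin^2\frac{\pi}{4(q+1)}$, and randomization does not help. Our lower bound lets the dimension tend to infinity. The minimax error in a fixed dimension, and the exact total error for $m-j>q+1$, are not determined here.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:block} for $k>q+1$}\label{app:central}

\begin{proof}
We must show that every block $I$ of $h\in\mathcal H$ has length at most $x_q-x_{q+1}=\sin2\omega$. If $0\notin I$, this follows from Lemma~\ref{lem:kernel}. Otherwise, that lemma gives $I=(-\sin\alpha_0,\sin\alpha)$ with $\alpha_0,\alpha\in(0,2\omega)$.

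Let $\chi(\theta)=2\arctan(c\tan\frac\theta2)$, with $c>0$ chosen so that $\chi(\frac\pi2-\alpha)=M\alpha$. The function $\Psi(\theta)=M\theta+\chi(\theta)$ increases from $0$ to $(M+1)\pi$ on $[0,\pi]$. We have $e^{i\chi(\theta)}=(e^{i\theta}-a)/(1-ae^{i\theta})$ with $a=(c-1)/(c+1)$. So for $l\ge1$, $e^{il\Psi}$ has only frequencies at least $M$. By the boundedly convergent expansion $\sign\sin\Psi=\frac4\pi\sum_{l\text{ odd}}l^{-1}\sin l\Psi$, the function $\sign\sin\Psi$ is orthogonal to $\sin l\theta$ for $l<M$. Thus $h_0(\cos\theta)=\pm\sign\sin\Psi(\theta)$ defines an element of $\mathcal H$, whose $M+1$ blocks fill $[-1,1]$.

Since $\Psi(\frac\pi2-\alpha)=(q+1)\pi$, one of the interior blocks of $h_0$ is $I_0=(-\sin\alpha',\sin\alpha)$, where $\alpha'>0$ solves $M\alpha'+\chi(\frac\pi2+\alpha')=\pi$. Suppose that $\alpha_0>\alpha'$, and choose the sign of $h_0$ so that $h_0=h$ on $I_0$. Then $h_0-h$ vanishes on $I_0$, is not identically zero, and has the sign of $h_0$ wherever it is nonzero. It has at most $M-2$ sign changes, which is impossible. Hence
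\[
|I|\le\sin\alpha+\sin\alpha'=2\sin s\cos\delta,\qquad s=\frac{\alpha+\alpha'}2,\quad\delta=\frac{|\alpha-\alpha'|}2 .
\]
As $\chi$ is increasing, $M(\alpha+\alpha')<\pi$, so $0\le\delta<s<\omega$. Eliminating $c$ from the equations for $\alpha$ and $\alpha'$ gives
\[
\tan\frac{M\alpha}2\tan\frac{M\alpha'}2=\tan\Big(\frac\pi4-\frac\alpha2\Big)\tan\Big(\frac\pi4-\frac{\alpha'}2\Big),
\qquad\text{that is,}\qquad
\frac{\cos Ms}{\cos M\delta}=\frac{\sin s}{\cos\delta}.
\]
If $\sin s\le\sin\omega\cos\omega$, we are done. Otherwise,
\[
M(\omega-s)\ge\cos Ms\ge\sin s\cos M\delta\ge\sin\omega\cos\omega\,(1-\delta/\omega).
\]
Since $\omega\le\pi/8$, we have $\frac2\pi\cos^2\omega>\frac12>\tan\omega$. Therefore
\[
\log\frac{\sin\omega}{\sin s}\ge(\omega-s)\cot\omega\ge\frac2\pi(\omega-\delta)\cos^2\omega\ge(\omega-\delta)\tan\omega\ge\log\frac{\cos\delta}{\cos\omega},
\]
and $2\sin s\cos\delta\le\sin2\omega$.
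\end{proof}

\subsection{Proof of Proposition~\ref{prop:indist}}\label{app:indist}

\begin{proof}
Let $g_1,\dots,g_q$ be independent standard Gaussian vectors, independent of $g_0$. For a column of polynomials $p\in\R[x]^{q+1}$, with entries indexed by $0,\dots,q$, write $[p]=\sum_ap_a(D)g_a$. Let $e_0,\dots,e_q$ be the constant unit columns. On the space $\mathcal F$ of symmetric $(q+1)\times(q+1)$ polynomial matrices of degree at most $2q$, define the random linear functional
\[
\Phi(F)=\sum_{a,b=0}^qg_a^TF_{ab}(D)g_b .
\]
For $p,p'$ of degree at most $q$, the inner product of $[p]$ and $[p']$ is $\Phi\big(\frac12(pp'^T+p'p^T)\big)$. Constants below may depend on $q,\nu,\nu'$ and the $\mu_s$, but not on $d$ or on the algorithm.

\medskip\noindent\emph{Step 1: simulation.}
We generate the transcript from evaluations of $\Phi$ and from randomness independent of $\Phi$, by revealing $W$ gradually. After $i$ queries we hold a subspace $\mathcal P_i\subset\R[x]^{q+1}$, which involves only the coordinates $0,\dots,i$, and we hold the vectors $W[p]$ for $p\in\mathcal P_i$. Given the history and $g_0,\dots,g_i$, the matrix $W$ is uniform among the orthogonal matrices that take these values. Initially $\mathcal P_0=\spn(e_0)$, and $u=W[e_0]$ has length $\Phi(e_0e_0^T)^{1/2}$ and a uniform direction.

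Write the $i$-th query as $W[p]+\alpha v$, with $p\in\mathcal P_{i-1}$ and $v$ a unit vector orthogonal to $W[\mathcal P_{i-1}]$. Conditionally, $W^Tv$ is uniform on the unit sphere of $[\mathcal P_{i-1}]^\perp$. We may thus realize it as the normalized projection onto that space of the unused vector $g_i$. The query then equals $W[p^{(i)}]$ for some $p^{(i)}\in\mathcal P_{i-1}+\spn(e_i)$. Both $p^{(i)}$ and $Wg_i$ are computed from inner products, that is, from evaluations of $\Phi$.

The answer to the query is $W[xp^{(i)}]$. Inner products determine its projection onto the span of the vectors already held, and the length of the remainder. The direction of the remainder is uniform in the orthogonal complement of that span. We draw this direction and set $\mathcal P_i=\mathcal P_{i-1}+\spn(e_i,xp^{(i)})$.

This simulator does not depend on $\nu$. It can be run with any linear functional in place of $\Phi$, provided that it halts when a step cannot be carried out.

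\medskip\noindent\emph{Step 2: a degree bound.}
Let $\overline{\mathcal P}_i=\spn(e_0,\dots,e_q,xp^{(1)},\dots,xp^{(i)})$. This space contains $\mathcal P_i$, and $p^{(i)}\in\overline{\mathcal P}_{i-1}$. By induction, its elements have degree at most $i$. We claim that for $p,p'\in\overline{\mathcal P}_i$, the array of minors $p\wedge p'=(p_ap_b'-p_bp_a')_{a,b}$ also has degree at most $i$. This is clear for $i=0$. For the inductive step, write $p=\bar p+\alpha xp^{(i)}$ and $p'=\bar p'+\alpha'xp^{(i)}$ with $\bar p,\bar p'\in\overline{\mathcal P}_{i-1}$. Then
\[
p\wedge p'=\bar p\wedge\bar p'+x\,p^{(i)}\wedge(\alpha\bar p'-\alpha'\bar p),
\]
which proves the claim.

Let $\mathcal S\subset\mathcal F$ be the span of the matrices at which $\Phi$ is evaluated in one run. Each $F\in\mathcal S$ has the form $Y\Gamma Y^T$, with $\Gamma$ constant and the columns of $Y$ in the last space $\overline{\mathcal P}_i$ of that run. By the Cauchy--Binet formula and the claim,
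\begin{equation}\label{eq:minor}
\deg\big(F_{00}F_{aa}-F_{0a}^2\big)\le2q,\qquad F\in\mathcal S,\quad 1\le a\le q .
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian approximation.}
From now on $a$ and $b$ range over $1,\dots,q$. For $i\le M$, let $\gamma_i\in\R^q$ collect the $i$-th coordinates of $g_1,\dots,g_q$. Let $X_s$ be the Gram matrix of their components in the block $\mu_sI_d$. Then
\[
\Phi(F)=\sum_i\widehat\nu_iF_{00}(x_i)+2\sum_{i,a}\sqrt{\widehat\nu_i}\,\gamma_{ia}F_{0a}(x_i)+\sum_{s,a,b}\Big(X_s+\sum_i\ell_s(x_i)\gamma_i\gamma_i^T\Big)_{ab}F_{ab}(\mu_s),
\]
where the $\ell_s$ are the Lagrange polynomials of the nodes $\mu_0,\dots,\mu_{2q}$.

The $X_s$ are independent $q\times q$ Wishart matrices with $d$ degrees of freedom. For fixed $q$ and $d\to\infty$, such a matrix is within $o(1)$ in total variation of $dI+\sqrt d\,G_s$ \cite{BDER}. Here $G_s$ is symmetric, with independent centered normal entries of variance $2$ on the diagonal and $1$ above it. Given the $\gamma_i$, adding the fixed matrix $\sum_i\ell_s(x_i)\gamma_i\gamma_i^T$ changes this Gaussian law by $o(1)$ in total variation. By dominated convergence, the same holds for its joint law with the $\gamma_i$ and $\zeta_i$. Finally, $\nu_i>0$ and $\sigma\to0$. Conditioning on $\zeta_i$ therefore shows that $(\widehat\nu_i,\sqrt{\widehat\nu_i}\,\gamma_i)$ is within $o(1)$ of $(\nu_i+\sigma\zeta_i,\sqrt{\nu_i}\,\gamma_i)$.

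At a cost of $o(1)$ in total variation, we may thus take $\Phi$ to be Gaussian, with mean $\sum_i\nu_iF_{00}(x_i)+d\sum_{s,a}F_{aa}(\mu_s)$ and variance
\[
\mathcal V(F)=\sigma^2\sum_iF_{00}(x_i)^2+4\sum_{i,a}\nu_iF_{0a}(x_i)^2+2d\sum_{s,a,b}F_{ab}(\mu_s)^2 .
\]
This quadratic form is positive definite on $\mathcal F$. Let $\mathcal V'$ be the corresponding form for $\nu'$. The two means coincide, since $\deg F_{00}\le2q$. For $F\in\mathcal S$, the degree bound \eqref{eq:minor} and the equality of moments give
\[
\mathcal V(F)-\mathcal V'(F)=4\sum_{i,a}(\nu_i-\nu_i')F_{0a}(x_i)^2=4\sum_{i,a}(\nu_i-\nu_i')F_{00}(x_i)F_{aa}(x_i).
\]
Now $|F_{00}(x_i)|\le\sigma^{-1}\mathcal V(F)^{1/2}$, and by interpolation $|F_{aa}(x_i)|=O(d^{-1/2})\,\mathcal V(F)^{1/2}$. Consequently, in every run,
\begin{equation}\label{eq:var}
|\mathcal V(F)-\mathcal V'(F)|=O(d^{-1/4})\,\mathcal V(F),\qquad F\in\mathcal S .
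\end{equation}

\medskip\noindent\emph{Step 4: the likelihood ratio.}
Fix the simulator's own randomness. By Gram--Schmidt, we may suppose that it evaluates $\Phi$ at $\mathcal V$-orthonormal matrices $F_1,\dots,F_N$, each chosen as a function of the earlier answers, with $N\le\dim\mathcal F$. Let $y\in\R^N$ be the vector of answers minus their common means. Since each $F_i$ is determined by the earlier answers, the conditional law of $y_i$ is the same as if $F_1,\dots,F_i$ had been fixed in advance.

The density of a run is therefore the $\mathcal N(0,I)$ density at $y$ under $\nu$, and the $\mathcal N(0,\Sigma)$ density at $y$ under $\nu'$. Here $\Sigma$ is the $\mathcal V'$-Gram matrix of the $F_i$ of that run. By \eqref{eq:var}, $\|\Sigma-I\|=O(d^{-1/4})$, so the log-likelihood ratio is $O\big(d^{-1/4}(1+\|y\|^2)\big)$. Under $\nu$ we have $\mathbb E\|y\|^2\le\dim\mathcal F$. The Kullback--Leibler divergence is thus $O(d^{-1/4})$, and Pinsker's inequality completes the proof.
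\end{proof}

\end{document}
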